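# Inertia can destroy finite termination of shrinking projection algorithms with exact cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho proved that two self-adaptive shrinking projection algorithms for variational inequalities converge strongly for every bounded sequence of inertial parameters. We ask whether convergence can be improved to finite termination when their cuts are made exact, the feasible set is a polyhedron in $\mathbb R^d$, and the mapping is affine with skew-symmetric linear part. For constant inertia $\theta$, termination holds on all such solvable problems if and only if $-1\le\theta\le0$. Under Pang's alignment condition on the starting point, the exact range is $\theta\le0$. The main result is an example in $\mathbb R^4$. For every bounded positive sequence $\{\theta_n\}$, however fast it vanishes, there are an aligned problem and starting points for which the error is of exact order $\prod_{k\le n}\theta_k/(1+\theta_k)$. A second example, in $\mathbb R^5$, treats inertia below $-1$.

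*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C05.

*Key words and phrases.* Variational inequality, shrinking projection method, inertial method, finite termination, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\text{for all } x\in C, \tag{VIP}$$

whose solution set is denoted by $S$.

The methods of Censor, Gibali and Reich [2] and of Tseng [12] use one projection onto $C$ per step. From a point $w_n$ they compute $y_n=P_C(w_n-\lambda_nAw_n)$ and then, respectively,

$$z_n=P_{T_n}(w_n-\lambda_nAy_n),\qquad T_n=\{x:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\},\tag{1.1}$$

or

$$z_n=y_n-\lambda_n(Ay_n-Aw_n).\tag{1.2}$$

The shrinking projection method of Takahashi, Takeuchi and Kubota [8] adds one half-space, or *cut*, at each step and projects $x_0$ onto the intersection of all the cuts.

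Tan and Cho [9] combined these methods with a self-adaptive step size and the inertial point $w_n=x_n+\theta_n(x_n-x_{n-1})$; see also [11]. For pseudomonotone, Lipschitz and sequentially weakly continuous $A$ with $S\neq\emptyset$, they proved that $x_n\to P_Sx_0$. Their inertial parameters may form any bounded real sequence. Their cuts are also deeper than the usual bisector of $w_n$ and $z_n$, for large $n$. They have the form

$$2\langle w_n-z_n,x-y_n\rangle\le\sigma_n,\qquad \sigma_n\ge0.\tag{1.3}$$

The limiting choice $\sigma_n=0$ gives a separating half-space of the type used by Solodov and Svaiter [7]. We call it the *exact cut*.

Exact cuts make finite termination possible. The closest earlier result is due to Pang [5, Theorem 3.5]. It concerns projecting $x_0$ onto an intersection $K$ of finitely many closed convex sets in $\mathbb R^d$ by accumulating supporting half-spaces. That method has no inertia. It terminates if the sets are locally conical at $q=P_Kx_0$ and the *alignment condition* $x_0-q\in\operatorname{int}N_K(q)$ holds. Pang's example of nontermination [5, Example 3.6] uses nonpolyhedral cones and violates alignment.

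Inertia is known to slow down some fixed point iterations [4, 6]. In a shrinking method, however, all cuts are valid and none is forgotten. One might therefore expect finite termination, like strong convergence, to survive any bounded inertia.

We show that it does not, and we find the exact boundary. For solvable problems with polyhedral $C\subset\mathbb R^d$ and skew affine $A$, exact cuts and constant inertia $\theta$ give the following.

| | $\theta<-1$ | $-1\le\theta\le0$ | $\theta>0$ |
|---|---|---|---|
| with alignment | always terminates | always terminates | can fail in $\mathbb R^4$ |
| in general | can fail in $\mathbb R^5$ | always terminates | can fail in $\mathbb R^4$ |

Our main contribution is the pair of counterexamples. The first covers every bounded positive sequence, as well as a standard safeguarded inertial rule. The termination statements adapt Pang's compactness argument and show that the examples are sharp.

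Section 2 collects two lemmas. Section 3 states the results and proves termination, Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $N_C$ for its normal cone. The mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. If $A$ is also continuous, then $S$ is closed and convex.

The first lemma is a form of Hoffman's error bound.

**Lemma 2.1** ([3]). *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be a polyhedron such that $\Gamma_0=\{s:(s,0)\in\Gamma\}$ is nonempty. There is a constant $K$ with $\operatorname{dist}(y,\Gamma_0)\le K\|v\|$ for all $(y,v)\in\Gamma$.*

**Lemma 2.2.** *Let $v$ be the point of least norm in the convex hull of $v_1,\dots,v_n\in\mathbb R^m$. The projection of $(0,1)\in\mathbb R^m\times\mathbb R$ onto $\{x:\langle(v_k,1),x\rangle\le0,\ k\le n\}$ is*

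$$x=\frac{(-v,\|v\|^2)}{1+\|v\|^2}.$$

*Constraint $k$ is active if $v_k$ has positive weight in a convex representation of $v$.*

*Proof.* We have $\langle v_k,v\rangle\ge\|v\|^2$, with equality for positive weights. So $x$ is feasible, and $(0,1)-x=(v,1)/(1+\|v\|^2)$ is a nonnegative combination of active normals. □

## 3. Main results

We use the following conditions, where $q=P_Sx_0$.

- **(C1)** $A$ is pseudomonotone and $L$-Lipschitz continuous, and $S\ne\emptyset$.
- **(C2)** $H=\mathbb R^d$, $C$ is a polyhedron, $Ax=Mx+A0$ with $M^{\mathsf T}=-M$, and $S\ne\emptyset$.
- **(C3)** $x_0-q\in\operatorname{int}N_S(q)$.

Condition (C2) implies (C1). It covers matrix games and solvable linear programs in primal-dual form. Condition (C3) holds automatically when the solution is unique.

### 3.1. The algorithm with exact cuts

**Algorithm 3.1.**

**Initialization.** Take a bounded real sequence $\{\theta_n\}$, $\lambda_1>0$, $\mu\in(0,1)$, $x_0,x_1\in H$ and $C_1=H$. Select one of (1.1) and (1.2).

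**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\lambda_nAw_n)$. Compute $z_n$ by the selected formula, and put $g_n=w_n-z_n$.

**Step 2.** Set $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, or $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$.

**Step 3.** Set $C_{n+1}=\{x\in C_n:\langle g_n,x-y_n\rangle\le0\}$ and $x_{n+1}=P_{C_{n+1}}x_0$.

We say that the algorithm *terminates* if $x_n=q$ for some $n\ge2$. All results below hold for either formula for $z_n$ and for any given $\lambda_1$ and $\mu$.

Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$. The next lemma uses the known Cauchy property of projections onto nested sets; compare [1].

**Lemma 3.2.** *Assume (C1). Then $\lambda_n$ has a positive limit, $\mu_n\to\mu$, and*

$$g_n/\lambda_n\in Ay_n+N_C(y_n),\qquad \|g_n-(w_n-y_n)\|\le\mu_n\|w_n-y_n\|.\tag{3.1}$$

*Moreover, $S\subset C_n$, and $x_n,w_n,y_n\to q$.*

*Proof.* The step sizes are nonincreasing and at least $\min\{\lambda_1,\mu/L\}$. Put $m_n=w_n-\lambda_nAw_n-y_n\in N_C(y_n)$. Then

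$$g_n=\lambda_nAy_n+\tau_nm_n,\qquad\tau_n\ge0.\tag{3.2}$$

Here $\tau_n=1$ for (1.2) or if $m_n=0$. Otherwise $\tau_n=\max\{0,\langle m_n,w_n-\lambda_nAy_n-y_n\rangle\}/\|m_n\|^2$. This gives the inclusion in (3.1), and pseudomonotonicity gives $S\subset C_n$.

Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, both formulas satisfy

$$\|z_n-y_n\|\le\lambda_n\|Aw_n-Ay_n\|\le\mu_n\|w_n-y_n\|.$$

This completes (3.1).

For $2\le k\le n$ we have $\|x_n-x_0\|\le\|q-x_0\|$ and

$$\|x_n-x_k\|^2\le\|x_n-x_0\|^2-\|x_k-x_0\|^2.$$

Hence $x_n$ and $w_n$ converge to a common point $\bar x$. Since $x_{n+1}$ satisfies cut $n$,

$$(1-\mu_n)\|w_n-y_n\|^2\le\langle g_n,w_n-x_{n+1}\rangle\le(1+\mu_n)\|w_n-y_n\|\,\|w_n-x_{n+1}\|.$$

Thus $y_n\to\bar x$, and the definition of $y_n$ gives $\bar x\in S$. As $\|\bar x-x_0\|\le\|q-x_0\|$, we obtain $\bar x=q$. □

**Remark 3.3.** Expanding the squares in Algorithms 3.1 and 3.2 of [9] gives (1.3) with, respectively,

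$$\sigma_n=\mu_n\|w_n-y_n\|^2-(2-\mu_n)\|z_n-y_n\|^2,\qquad \sigma_n=\mu_n^2\|w_n-y_n\|^2-\|z_n-y_n\|^2.$$

Both are nonnegative by (3.1). If $\lambda_1L<\mu$, both are positive whenever $w_n\ne y_n$. Then $q$ is interior to every $C_n$, so the projections in [9] never reach $q$ unless $x_0\in S$.

In the other direction, suppose that (C2) holds with $C=H$. Then $\langle g_n,x-y_n\rangle=0$ on $S$, so any $\sigma_n<0$ would remove every solution. Exact cuts are therefore the limit of this kind of improvement.

### 3.2. Nonpositive inertia

**Proposition 3.4.** *Under (C2), Algorithm 3.1 terminates in each of the following cases:*

1. *$\theta_n\in[-1,0]$ for infinitely many $n$;*
2. *(C3) holds and $\theta_n\le0$ for infinitely many $n$.*

*Proof.* Translate so that $q=0$, and suppose that the algorithm does not terminate. Then $\|x_n-x_0\|<\operatorname{dist}(x_0,S)$ for $n\ge2$.

The graph of $A+N_C$ is a finite union of polyhedra

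$$\Gamma=\{(y,Ay+m):y\in F,\ m\in N\},$$

where $F$ is a closed face of $C$ and $N$ is the normal cone on its relative interior. Since $M$ is skew and $N\perp F-F$,

$$\langle v-v',y-y'\rangle=0\quad\text{for all }(y,v),(y',v')\in\Gamma.\tag{3.3}$$

The points $(y_n,g_n/\lambda_n)$ tend to $(0,0)$. So for large $n$ they lie only in pieces containing $(0,0)$. In particular, $\langle g_n,y_n\rangle=0$ for large $n$.

Any infinite set of indices with $w_n\ne y_n$ has an infinite subset $J$ on which the piece $\Gamma$ is fixed, $\mu_n\le(1+\mu)/2$, and $\hat g_n=g_n/\|g_n\|$ converges. For $n\in J$, let $s_n$ be the projection of $y_n$ onto $\Gamma_0\subset S$. By Lemma 2.1 and (3.1), $\|w_n-s_n\|=O(\|w_n-y_n\|)$. Hence (3.1) and (3.3) give $c>0$ such that

$$\langle\hat g_k,y_k\rangle=\langle\hat g_k,s_n\rangle=0,\qquad\langle\hat g_n,w_n\rangle\ge c\|w_n-s_n\|>0\qquad(k,n\in J).\tag{3.4}$$

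Suppose that $w_n\in[x_{n-1},x_n]$ infinitely often. For $n\ge3$ such a point is not in $S$, so $w_n\ne y_n$. Choose $J$ among these indices. For large $k,n\in J$ with $k\le n-2$,

$$\langle\hat g_k,w_n-y_k\rangle=\langle\hat g_k,w_n-s_n\rangle\ge(c-\|\hat g_k-\hat g_n\|)\|w_n-s_n\|>0.$$

This contradicts $w_n\in C_{n-1}$ and proves case 1.

The same argument shows that $x_{n+1}\ne x_n$ for large $n$, since equality gives $w_{n+1}=x_{n+1}$. Thus $\langle g_n,x_n\rangle>0$ for large $n$.

In case 2 we may now choose $J$ with $\theta_n<-1$. Only finitely many cuts have a boundary that misses $0$, and these are eventually inactive. So for large $n$ we have $\langle x_0,x_n\rangle=\|x_n\|^2$, and $\|x_n\|$ is nonincreasing. Therefore, for large $n\in J$, the point

$$w_n=|\theta_n|x_{n-1}-(|\theta_n|-1)x_n$$

satisfies $\langle x_0,w_n\rangle\ge0$ and $\|w_n\|\ge\|x_{n-1}\|$.

By (C3), there is $\gamma>0$ with $\langle x_0,s\rangle\le-\gamma\|s\|$ on $S$. Hence $\gamma\|s_n\|\le\|x_0\|\|w_n-s_n\|$, and so $\|x_{n-1}\|=O(\|w_n-s_n\|)$. By (3.4) and the boundedness of $\{\theta_n\}$,

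$$\langle\hat g_n,x_{n-1}\rangle\ge\langle\hat g_n,w_n\rangle/|\theta_n|\ge c'\|x_{n-1}\|>0$$

for a constant $c'>0$. Thus $x_{n-1}$ violates cut $k$ for large $k,n\in J$ with $k\le n-2$, a contradiction. □

### 3.3. The exact range of inertia

Put $r_n=\theta_n/(1+\theta_n)$. The next two theorems are proved in Section 4.

**Theorem 3.5.** *Let $\{\theta_n\}$ be bounded, with $\theta_n>0$ for all $n$. There are a polyhedral cone $C\subset\mathbb R^4$, a skew linear mapping $A$ and points $x_0,x_1$ satisfying (C2) and (C3), such that Algorithm 3.1 gives*

$$c_1\prod_{k=1}^nr_k\le\|x_n-q\|\le c_2\prod_{k=1}^nr_k\qquad(n\ge2)$$

*for some $c_1,c_2>0$. None of the points $w_n,y_n,x_{n+1}$, $n\ge1$, solves (VIP).*

**Theorem 3.6.** *Let $\{\theta_n\}$ be bounded with $\sup_n\theta_n<-1$, and put $\bar r=\sup_nr_n$. For $A=0$, there are a polyhedral cone $C\subset\mathbb R^5$ and points $x_0,x_1$ such that Algorithm 3.1 gives $\|x_n-q\|\ge(50\bar r^2)^{-n}$ for all $n\ge2$.*

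Together with Proposition 3.4, they give the classification.

**Corollary 3.7.**

1. *Constant inertia $\theta$ guarantees termination under (C2) if and only if $-1\le\theta\le0$.*
2. *It guarantees termination under (C2) and (C3) if and only if $\theta\le0$.*
3. *For a bounded sequence, every tail $\{\theta_{n+m}\}_{n\ge1}$, $m\ge0$, guarantees termination under (C2) and (C3) if and only if $\theta_n\le0$ infinitely often.*

## 4. The examples

### 4.1. Positive inertia: proof of Theorem 3.5

The cuts will visit the five sides of a pentagonal cone in the order of a pentagram. Each iterate will be nearly $r_n$ times its predecessor. The leading terms of $w_n=(1+\theta_n)(x_n-r_nx_{n-1})$ then cancel, and the remainder points at the next side.

Put

$$\varphi=\frac{1+\sqrt5}2,\quad\bar r=\sup_nr_n<1,\quad c=\frac{1-\bar r}4,\quad\eta=\frac c4,\quad\delta=\frac1{4(1+\theta_3)}.$$

We choose a small $\varepsilon>0$ first and a small $\kappa\in(0,\mu)$ afterwards. Write $b=\varepsilon^{3/2}$. The symbols $O$ and $o$ refer to $\varepsilon\to0$. They depend only on $\theta_3$ and $\bar r$, and in particular are uniform in $n$.

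**Step 1. The problem.** Extend the vectors

$$a_1=(1,\delta),\quad a_2=(1,\delta-1),\quad a_3=(-\varphi^2,\varphi-\varphi^2\delta),$$
$$a_4=(2\varphi,2\varphi\delta-\varphi),\quad a_5=(-\varphi^2,1-\varphi^2\delta)$$

with period five. They satisfy $a_{i-1}+\varphi a_i+a_{i+1}=0$. In $\mathbb R^3$ put $\nu_i=(\varepsilon a_i,1)$ and $e=(0,0,1)$, so that

$$\nu_{i-1}+\varphi\nu_i+\nu_{i+1}=(2+\varphi)e.\tag{4.1}$$

Any three consecutive $\nu_i$ form a matrix whose inverse has norm $O(1/\varepsilon)$.

Call $p(i)=\langle\nu_i,p\rangle$, with $i$ taken modulo five, the *coordinates* of $p\in\mathbb R^3$. Three consecutive coordinates may be prescribed freely. They determine the others through (4.1), independently of $\varepsilon$. Define $d_i,f_i\in\mathbb R^3$ by the following table.

| $p$ | $p(i-2)$ | $p(i-1)$ | $p(i)$ | $p(i+1)$ | $p(i+2)$ | $(2+\varphi)\langle e,p\rangle$ |
|---|---|---|---|---|---|---|
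| $d_i$ | $0$ | $0$ | $-1$ | $1/\varphi$ | $-1$ | $-1$ |
| $f_i$ | $-1/\varphi$ | $0$ | $-1$ | $0$ | $-1/\varphi$ | $-\varphi$ |

In $\mathbb R\times\mathbb R^3$ take

$$C=\{(u,p):u\ge0,\ p(i)+u\le0\text{ for all }i\},\qquad A(u,p)=\frac\kappa{\lambda_1}\big(\langle e,p\rangle,-ue\big),\qquad x_0=(0,e).$$

Since $\kappa<\mu$, we have $\lambda_n=\lambda_1$ for all $n$.

Let $K=\{p:p(i)\le0\text{ for all }i\}$. Then $C=\mathbb R_+(1,-e)+\{0\}\times K$, and $\langle e,\cdot\rangle<0$ on $K\setminus\{0\}$. A point $x=(u,p)\in C$ is a solution exactly when $\langle Ax,\cdot\rangle\ge0$ on $C$. This is automatic on $\{0\}\times K$. At $(1,-e)$ it says $\langle e,p+ue\rangle\ge0$, that is, $p=-ue$. Hence $S=\mathbb R_+(1,-e)$, $q=0$, and (C3) holds.

**Step 2. The cuts.** Put

$$F_i=\{p:p(i)=0,\ p(j)<0\text{ for }j\ne i\},\qquad H_i(\beta)=\{(u,p):p(i)\le\beta u\},$$
$$U_i=\{(0,y)+t(-\beta,\nu_i):y\in F_i,\ t>0,\ \beta>-1\}.$$

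The normal cone of $C$ on $\{0\}\times F_i$ is generated by $(-1,0)$ and $(1,\nu_i)$. Thus $U_i$ is an open cone on which $P_C$ is the map to $(0,y)$. For $w=(u,p)\in U_i$, the parameter $\beta$ equals

$$\beta(w)=-\|\nu_i\|^2u/p(i).$$

Since $\langle\nu_i,\nu_j\rangle=1+O(\varepsilon^2)$, for each fixed $\rho<1$ and small $\varepsilon$ we have

$$p(i)>0,\quad p(j)\le\rho\,p(i)\ \ (j\ne i),\quad|u|\le p(i)/2\quad\Longrightarrow\quad(u,p)\in U_i.\tag{4.2}$$

**Lemma 4.1.** *Fix $\varepsilon$ and a compact set $Q\subset U_i$. For small $\kappa\ge0$, if $w_n$ is a positive multiple of $w\in Q$, then $y_n\in\{0\}\times F_i$ and cut $n$ is $H_i(B_\kappa(w))$. The function $B_\kappa$ is continuous and tends uniformly to $B_0=\beta$ as $\kappa\to0$.*

*Proof.* By homogeneity, assume $w_n=w$. For small $\kappa$, uniformly on $Q$, we have $w-\lambda_1Aw\in U_i$. So $y_n\in\{0\}\times F_i$, and the $\mathbb R^3$-part of $m_n$ is a positive multiple of $\nu_i$. The $\mathbb R^3$-part of $Ay_n$ is zero.

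All terms in (3.2) are continuous in $(w,\kappa)$, and $\tau_n=1$ at $\kappa=0$. Hence $g_n$ is a positive multiple of $(-B_\kappa(w),\nu_i)$, with $B_\kappa$ as stated. This vector is orthogonal to $y_n$. □

By (4.2), the compact set

$$Q_i=\{(u,p):|u|\le\eta,\ \ c/2\le p(i)\le1,\ \ -2\le p(j)\le c/4\ \ (j\ne i)\}$$

lies in $U_i$. We require $\kappa$ to be so small that

$$|B_\kappa-\beta|\le\eta/2\quad\text{on }Q_1,\dots,Q_5.\tag{4.3}$$

**Step 3. The first three iterations.** Take $\kappa=0$ for the moment. We construct a continuous family $x_1(s)$, $s\in[2,4]$, whose first two cuts are $H_1(b)$ and $H_2(-sb)$.

The set $F_1+F_2$ is an open convex cone. The table gives $f_{i-1}+\varphi f_i+f_{i+1}=-\varphi e$, so

$$-2\varphi e=(f_0+\varphi^2f_2)+(\varphi^2f_1+f_3)\in F_1+F_2.$$

In coordinates this cone is independent of $\varepsilon$, and the coordinates of $\nu_i$ tend to those of $e$. Hence $-\nu_1,-\nu_2\in F_1+F_2$ for small $\varepsilon$.

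Let $x_2=(u_2,p_2)$ be the projection of $x_0$ onto $H_1(b)$; note that $u_2>0$. Choose $T>0$ so large that $p_2-r_1r_2e-T\nu_1\in F_1+F_2$, and put $T'=(T+u_2/b)/s$. Fix decompositions of this vector and of $-\nu_2$ in $F_1+F_2$. They give $y^1\in F_1$ and $y^2\in F_2$, continuous in $s$, with

$$y^1+y^2=p_2-r_1r_2e-T\nu_1-T'\nu_2.$$

The points $W_1=(0,y^1)+T(-b,\nu_1)$ and $W_2=(0,y^2)+T'(sb,\nu_2)$ have sum $x_2-r_1r_2x_0$. Set $x_1(s)=r_1x_0+W_1/r_2$. Then $w_1=(1+\theta_1)W_1/r_2$, so the first cut is $H_1(b)$. Next, $w_2=(1+\theta_2)W_2$, so the second cut is $H_2(-sb)$.

The point of least norm in $[a_1,a_2]$ is $(1,0)=(1-\delta)a_1+\delta a_2$. By Lemma 2.2, both cuts have positive weight at $x_3=(u_3,p_3)$. Uniformly in $s$,

$$u_2=b(1+o(1)),\qquad p_2(j)=\varepsilon^2\big(1+\delta^2-\langle a_j,a_1\rangle+o(1)\big),$$
$$u_3=b\big(1-(1+s)\delta+o(1)\big),\qquad p_3(j)=\varepsilon^2\big(1-\langle a_j,(1,0)\rangle+o(1)\big).$$

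Consequently $w_3=(u,p)$ satisfies

$$u=b\Big(\frac{3-s}4+o(1)\Big),\qquad \frac{p(j)}{\varepsilon^2}=1-\theta_3\delta^2+\langle a_j,(-1,\theta_3\delta)\rangle+o(1).$$

The limit of $p(j)/\varepsilon^2$ is nonpositive for $j=1,2,4$ and positive for $j=5$. For $j=3$ it exceeds the value for $j=5$ by $\theta_3\delta(\varphi-1)>0$. So (4.2) gives $w_3\in U_3$ whenever $|u|\le p(3)/2$.

The continuous function $-\|\nu_3\|^2u/p(3)$ of $s$ is negative at $s=2$ and greater than $1$ at $s=4$. Choose a compact interval $I$ that it maps onto $[0,20b]$. On $I$ the third cut is $H_3(b_3)$, where $b_3$ is this function. Also $s=3+o(1)$ on $I$, so $u_3=b(r_3+o(1))$.

Now keep $I$ and $x_1(s)$ fixed, and take $\kappa>0$ small. Apply Lemma 4.1 to compact neighbourhoods of the three families $w_1,w_2,w_3$, and use the continuity of the formula in Lemma 2.2. The following properties then hold on $I$.

- Cut $k$ is $H_k(b_k)$ for $k=1,2,3$, with $b_k$ continuous in $s$ and $|b_k|<21b$.
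- Cuts 1 and 2 are active at $x_3$, and $r_3b/2<u_3<2b$ and $\varepsilon^2<p_3(3)<4\varepsilon^2$.
- The function $(b_1+\varphi b_2+b_3)/(2+\varphi)$ takes a negative value and a value greater than $3b$.

Write $x_3=t_2(1,\xi^2)$, where $t_2=u_3$.

**Step 4. The later projections.** Suppose that cut $k$ is $H_k(b_k)$ for all $k\le n$. For $3\le k\le n$ define

$$\Delta_k=\xi^{k-1}(k)-b_k,\qquad\alpha_k=\min\big\{\Delta_k,\ \varphi\big(b_{k-4}-\xi^{k-1}(k+1)\big)\big\},$$
$$\xi^k=\xi^{k-1}+\alpha_kd_k+(\Delta_k-\alpha_k)f_k,\qquad h_k=\langle e,\xi^k\rangle,\qquad t_k=\frac{h_k}{1+\|\xi^k\|^2},$$

with $b_{-1}=b_0=+\infty$.

Then $\xi^3(k)=b_k$ for $k=1,2,3$, and so $h_3=(b_1+\varphi b_2+b_3)/(2+\varphi)$. By Step 3, $\xi^2(3)$ lies between $\sqrt\varepsilon/2$ and $8\sqrt\varepsilon/r_3$. Hence $0<\Delta_3<1$ on $I$.

Call $s$ *$n$-admissible* if the first $n$ cuts have the above form, $\Delta_3,\dots,\Delta_n>0$, and $h_n>0$. For such $s$, induction on $k$ gives the following for $3\le k\le n$.

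- **(a)** $0\le\alpha_k\le\Delta_k$, and $\xi^k(j)\le b_j$ for $1\le j\le k$.
- **(b)** Equality $\xi^k(j)=b_j$ holds for $j=k-1$, for $j=k$, and for at least one of $j=k-2$ and $j=k-4$.

Indeed, by the table, step $k$ fixes coordinate $k-1$ and lowers coordinate $k$ to $b_k$. Only coordinate $k+1\equiv k-4$ can increase, and the choice of $\alpha_k$ keeps it at most $b_{k-4}$. Older bounds on that coordinate are weaker, since $b_j<\xi^{j-1}(j)\le b_{j-5}$. If $\alpha_k=\Delta_k$, coordinate $k-2$ stays equal to $b_{k-2}$. Otherwise coordinate $k-4$ reaches $b_{k-4}$.

The table also gives

$$\Delta_k\le(2+\varphi)(h_{k-1}-h_k)\le\varphi\Delta_k\qquad(4\le k\le n).\tag{4.4}$$

Therefore

$$\sum_{k=4}^n\Delta_k=O(b),\qquad h_n=O(b),\qquad\xi^n(j)=O(b),\qquad\|\xi^n\|=O(\sqrt\varepsilon).\tag{4.5}$$

We claim that

$$x_{n+1}=t_n(1,\xi^n).\tag{4.6}$$

This point satisfies all cuts by (a). By (b), three cuts with cyclically consecutive $\nu_j$ are active. Since $\|t_n\xi^n\|=O(\varepsilon^2)$, identity (4.1) gives $e-t_n\xi^n=\sum\gamma_j\nu_j$ over these three cuts, with all $\gamma_j>0$. Taking the inner product with $\xi^n$ gives $\sum\gamma_jb_j=t_n$. Thus

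$$x_0-t_n(1,\xi^n)=\sum\gamma_j(-b_j,\nu_j),$$

which proves (4.6).

**Step 5. The next cut.** Define $\chi_n$ by

$$t_n=r_{n+1}t_{n-1}(1+\chi_n\Delta_n).\tag{4.7}$$

For $n$-admissible $s$, (4.6) gives

$$w_{n+1}=\theta_{n+1}t_{n-1}\Delta_n\,\big(\chi_n,\ D_n+\chi_n\xi^n\big),\qquad D_n=\frac{\xi^n-\xi^{n-1}}{\Delta_n}.$$

Suppose in addition that $|\chi_k|\le\eta$ for $3\le k\le n$. We show that

$$\big(\chi_n,\ D_n+\chi_n\xi^n\big)\in Q_{n+1}.\tag{4.8}$$

We first prove $\alpha_n\ge c\Delta_n$. This is clear for $n=3,4$, so let $n\ge5$. Step $n-1$ lowers coordinate $n+1$ by at least $\Delta_{n-1}/\varphi$. Hence $\alpha_n\ge\min\{\Delta_n,\Delta_{n-1}\}$. By (4.5) and (4.7),

$$h_{n-1}/h_{n-2}\le\bar r+o(1)\le1-2c.$$

Now (4.4) gives $\varphi\Delta_{n-1}\ge2c(2+\varphi)h_{n-2}\ge2c\Delta_n$, and so $\alpha_n\ge c\Delta_n$.

It follows that $D_n(n+1)\in[c/\varphi,1/\varphi]$, while the other coordinates of $D_n$ lie in $[-1,0]$. With (4.5), this proves (4.8).

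**Step 6. The starting point.** We construct compact intervals $I\supset I_3\supset I_4\supset\cdots$ such that every $s\in I_n$ is $n$-admissible, the quantities above with index at most $n$ are continuous on $I_n$, and $\chi_n(I_n)=[-\eta,\eta]$.

The function $\chi_3$ is continuous on $I$. Where $h_3<0$, we have $\chi_3<-1$. Where $h_3>3b$, we have $t_3/t_2>5/4$, and hence $\chi_3>1/4>\eta$. Choose $I_3$ with $\chi_3(I_3)=[-\eta,\eta]$. On this interval $h_3>0$ by (4.7).

Suppose that $I_n$ has been chosen. By (4.8) and Lemma 4.1, cut $n+1$ is $H_{n+1}(b_{n+1})$, with $b_{n+1}$ continuous on $I_n$. At the point (4.8), $\beta\le-\eta$ when $\chi_n=\eta$, and $\beta\ge\eta$ when $\chi_n=-\eta$. So by (4.3), $b_{n+1}$ takes every value in $[-\eta/2,\eta/2]$.

By (4.5), $\Delta_{n+1}$ is therefore negative at one point of $I_n$ and greater than $\eta/4$ at another. At the latter point $h_{n+1}<0$. On the other hand, $h_{n+1}\ge h_n>0$ wherever $\Delta_{n+1}\le0$. Hence there is a subinterval with $\Delta_{n+1}=0$ at one end, $h_{n+1}=0$ at the other, and both positive in between. Its interior points are $(n+1)$-admissible.

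At the first end, $t_{n+1}/t_n\to1$ and $r_{n+2}\le\bar r<1$, so $\chi_{n+1}\to+\infty$. At the second end, $\chi_{n+1}\to-1/\Delta_{n+1}<-1$. The intermediate value theorem gives $I_{n+1}$.

Take $s\in\bigcap_nI_n$. Then (4.6) and (4.7) hold for all $n\ge3$, with $|\chi_n\Delta_n|\le\eta$ and $\sum_n|\chi_n\Delta_n|<\infty$. Thus $\prod_n(1+\chi_n\Delta_n)$ converges to a positive number, which gives the two-sided estimate of Theorem 3.5.

Finally, $y_n\in\{0\}\times F_n$ is not in $S$. Neither is $w_n$, since $w_n\in S$ implies $y_n=w_n$. A projection $x_{n+1}$ lying in $S$ would equal $q$, which the estimate excludes. □

The example also defeats a safeguard commonly imposed on inertia; see, for instance, [10].

**Corollary 4.2.** *Let $\theta>0$ and $\epsilon_n>0$. Choose $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$. There are a problem in $\mathbb R^4$ and starting points satisfying (C2) and (C3) for which Algorithm 3.1 does not terminate.*

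*Proof.* Carry out Steps 1–3 with $\theta_1=\theta_2=\theta_3=\theta$ and $\bar r=\theta/(1+\theta)$. For large $\Lambda$, the rule with tolerances $\Lambda\epsilon_n$ selects these three values throughout $I$.

Each later $r_n$ is a continuous function of $x_{n-1}$ and $x_n$, with values in $(0,\bar r]$. For fixed $n$ it is bounded away from zero, since the iterates are bounded. Steps 4–6 need only these properties, so they yield a nonterminating orbit. By homogeneity, dividing $x_0$ and $x_1$ by $\Lambda$ gives such an orbit for the tolerances $\epsilon_n$. □

### 4.2. Inertia below −1: proof of Theorem 3.6

Here $1<r_n\le\bar r$. Put $R=5\bar r$ and $\varepsilon=R^{-2}$. Choose unit vectors $\ell_i\in\mathbb R^4$, with period four, such that

$$\langle\ell_i,\ell_{i+1}\rangle=\tfrac12,\qquad\langle\ell_i,\ell_{i+2}\rangle=\varepsilon.$$

They exist and form a basis, because the Gram matrix has eigenvalues $2+\varepsilon$, $\varepsilon$, $1-\varepsilon$, $1-\varepsilon$. Let

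$$G=\{\xi:\langle\ell_i,\xi\rangle\ge0\text{ for all }i\},\qquad G_i=G\cap\ell_i^\perp,\qquad C=G\times(-\infty,0],\qquad x_0=(0,1).$$

With $A=0$ we have $S=C$, $q=0$ and $z_n=y_n$. If $t,b_n>0$ and

$$w_n\ \text{ is a positive multiple of }\ (y,0)+t(-\ell_n/b_n,1)\quad\text{with }y\in G_n,\tag{4.9}$$

then cut $n$ is $\{x:\langle(-\ell_n/b_n,1),x\rangle\le0\}$.

**Step 1. The numbers $b_n$.** Put $b_1=1$. We find $b_n$, $n\ge2$, such that

$$R\le\frac{b_n}{b_{n-1}}\le2R^2,\qquad\frac{b_n}2-s_n\varepsilon b_{n-1}=\frac{s_n-1}{b_{n+1}},\qquad\text{where } s_n=r_{n+1}\frac{1+b_n^2}{1+b_{n-1}^2}.\tag{4.10}$$

Given a sequence $(\omega_n)_{n\ge2}$ in $[0,\varepsilon]$, define $b_n$ recursively as the larger root of

$$\psi(x)=r_{n+1}\frac{1+x^2}{1+b_{n-1}^2}(\varepsilon b_{n-1}+\omega_n)-\frac x2-\omega_n.$$

Since $\psi(Rb_{n-1})\le(2\bar r-R/2)b_{n-1}<0$, this root exists, is simple and exceeds $Rb_{n-1}$. The equation $\psi(b_n)=0$ gives $\varepsilon b_n^2/(2b_{n-1})\le b_n$, so $b_n\le2R^2b_{n-1}$.

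The map $(\omega_n)\mapsto(1/b_{n+1})$ sends the compact convex set $\prod_{n\ge2}[0,\varepsilon]$ into itself and is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. This gives (4.10).

**Step 2. The first two cuts.** In the coordinates $\langle\ell_i,\cdot\rangle$, the cone $G$ is an orthant, so $G=G_1+G_2$. Since $\ell_2\in G$, we can write $(r_1r_2-1)\ell_2/b_2=y^1+y^2$ with $y^i\in G_i$. Put

$$W_1=(y^1,0)+\tfrac12(-\ell_1,1),\qquad W_2=(y^2,0)+(r_1r_2-1)(-\ell_2/b_2,1),$$

and $x_1=r_1x_0-W_1/r_2$.

Then $w_1=|1+\theta_1|W_1/r_2$, so (4.9) holds for $n=1$ and $x_2=(\ell_1,1)/2$. Since $W_1+W_2=r_1r_2x_0-x_2$, we get $w_2=|1+\theta_2|W_2$. Thus (4.9) holds for $n=2$.

**Step 3. Induction.** Suppose that (4.9) holds up to $n\ge2$. By (4.10), $\langle\ell_j,\ell_k\rangle b_k\ge b_j$ for all $j\le k$. Hence $-\ell_k/b_k$ has least norm in the convex hull of the points $-\ell_j/b_j$, $j\le k$. Lemma 2.2 gives

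$$x_{k+1}=\frac{(b_k\ell_k,1)}{1+b_k^2}\qquad(k\le n).$$

Thus $w_{n+1}$ is a positive multiple of $(y,0)+(s_n-1)(-\ell_{n+1}/b_{n+1},1)$, where $s_n>1$ and

$$y=s_nb_{n-1}\ell_{n-1}-b_n\ell_n+\frac{s_n-1}{b_{n+1}}\ell_{n+1}.$$

By (4.10), $\langle\ell_{n+1},y\rangle=0$. For the other three indices $j$,

$$\langle\ell_j,y\rangle\ge\frac{s_nb_{n-1}}2-b_n\ge\frac{b_n^2}{4b_{n-1}}-b_n>0.$$

So $y\in G_{n+1}$, and (4.9) holds for all $n$. Finally,

$$\|x_{n+1}\|=(1+b_n^2)^{-1/2}\ge(2R^2)^{-n}=(50\bar r^2)^{-n}.\qquad\square$$

## 5. Final remarks

With exact cuts, the algorithms of [9] converge for every bounded inertia. Finite termination under (C2), however, cannot be guaranteed on any of the parameter intervals $[-\theta,\theta]$, $\theta>0$, allowed there. Making positive inertia small, summable or safeguarded does not restore it. Setting the inertia to zero infinitely often, however sparsely, does.

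The construction in Section 4.1 also works with $\kappa=0$. Then $S=C$, condition (C3) still holds, and the algorithm is Pang's method for one cone with an inertial step added. Thus [5, Theorem 3.5] does not extend to any bounded positive inertial sequence.

In both examples $x_1$ is specially chosen, and we do not claim that the nonterminating starting points have positive measure. We also leave open whether positive inertia can prevent termination under (C2) when the solution is unique.

## References

[1] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, J. Nonlinear Convex Anal. **15** (2014), 129–135.

[2] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

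[3] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[4] J. J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

[5] C. H. J. Pang, *Set intersection problems: supporting hyperplanes and quadratic programming*, Math. Program. **149** (2015), 329–359. Statement numbers refer to arXiv:1212.6843.

[6] C. Poon and J. Liang, *Geometry of first-order methods and adaptive acceleration*, arXiv:2003.03910.

[7] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

[8] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[9] B. Tan and S. Y. Cho, *Self-adaptive inertial shrinking projection algorithms for solving pseudomonotone variational inequalities*, J. Nonlinear Convex Anal. **22** (2021), 613–627.

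[10] B. Tan and X. Qin, *Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems*, arXiv:2007.11761.

[11] B. Tan, Z. Zhou and X. Qin, *Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems*, arXiv:2004.04326.

[12] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.
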